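\documentclass[a4paper]{amsart}

\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{Minimax Separation Under Grading for Arbitrary Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62C20, 62J05, 68Q32, 68T07}
\keywords{graded priors, minimax separation, Bhattacharyya affinity, ellipsoids, sample complexity}

\begin{document}

\begin{abstract}
Shaska proved that a graded prior lowers the minimax risk of Gaussian linear prediction by a factor of order $\Lambda(g)$, the grading gain. His theorem covers geometric profiles, a restricted family of grades, squared loss, and an initial window of sample sizes. We determine the ratio of the graded and uniform minimax risks for all profiles, all grades and all sample sizes, at squared loss and at every convex symmetric Lipschitz loss. In the geometric case the result is a closed formula that contains his theorem.

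For arbitrary profiles the separation is governed by the square root of the gain. There is always a window on which the risk ratio is $\sqrt{\Lambda(g)}$ up to explicit constants, and at its centre these tend to $1$ as the levels widen. Grading therefore achieves a ratio equal to the Bhattacharyya affinity of the profiles. This is optimal, constant included, even among grades tuned to the sample size. The gain itself obeys a sum rule: a quadratic sum over the minimax learning curve lies between $\Lambda(g)/14$ and $4\Lambda(g)/3$ at every noise level.

Finally, we disprove Shaska's conjecture that the squared affinity gives the ratio of sample complexities.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec-1}

A grading rescales the coordinates of a representation space by positive weights $g=(g_1,\dots,g_d)$. Under a norm constraint it expresses a prior on the target, and one wants to know how much that prior is worth. In his work on graded language models, Shaska \cite{shaska} studies this question for a linear read-out. With $\alpha$ the energy profile of the target and $\tau$ the variance profile of the data, he compares Rademacher bounds and obtains the gain
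\[
\Lambda(g)=\Bigl(\sum_j\alpha_jg_j^{-2}\Bigr)\Bigl(\sum_j\tau_jg_j^2\Bigr).
\]
Its minimum is the square of the Bhattacharyya affinity $\BC(\alpha,\tau)=\sum_j\sqrt{\alpha_j\tau_j}$, attained at the fourth-root grades $g^\star_j=(\alpha_j/\tau_j)^{1/4}$.

Let $R_m(g)$ be the minimax risk of the graded target class with $m$ observations and noise variance $\sigma^2$, and put $\Gamma_m(g)=R_m(g)/R_m(\one)$. The separation theorem \cite[Thm.~4.1]{shaska} states that $\Gamma_m(g)\asymp\Lambda(g)$ on an initial window $W$ of sample sizes. It assumes squared loss, geometric profiles on $L$ levels of equal size, and monotone grades with bounded successive ratios. On $W$ the zero estimator is minimax up to a constant \cite[Lem.~4]{shaska}, so the theorem stops where learning begins. Arbitrary profiles and Lipschitz losses are left to \cite[Conj.~2]{shaska}, which predicts a ratio of sample complexities of order $\BC(\alpha,\tau)^2$.

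Our main result, Theorem~\ref{thm:separation}, removes the hypotheses on the profiles, the grades and the sample size, and extends to convex symmetric Lipschitz losses. It determines $\Gamma_m(g)$ at every $m$ within an explicit factor $K$, and it produces a sample size $m_*$ with
\[
K^{-2}\sqrt{\Lambda(g)}\ \le\ \Gamma_{m_*}(g)\ \le\ K^2\sqrt{\Lambda(g)} .
\]
If $\Lambda(g)\le1$, then $K\le10(1+2/\sigma^2)$ in every dimension, and $K\to1$ when the data are constant on levels of growing size. Thus the fourth-root grades always achieve a separation by the factor $\BC(\alpha,\tau)$. Theorem~\ref{thm:sharp} shows that neither the exponent nor the limiting constant can be improved, by any grading at any sample size. In the geometric case with $\sigma^2\ge L/d$, the whole curve is
\[
\Gamma_m(g)\asymp\frac{\min\{L,\log(1+\Lambda(g)x)\}}{\min\{L,\log(1+x)\}},
\qquad x=\frac{mL^2}{d^2\sigma^2}
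\]
(Corollary~\ref{cor:geometric}). The theorem of \cite{shaska} is the range $x=O(1)$.

The gain also has a minimax meaning with absolute constants. For all profiles, grades and noise levels, Theorem~\ref{thm:sum} gives
\[
\frac{\Lambda(g)}{14}\ \le\ \sum_{m\ge0}\frac{R_m(g)^2}{\sigma^2+3R_m(g)}\ \le\ \frac{4\Lambda(g)}3 ,
\]
and $4/3$ is sharp. This says that the conjectured sample-complexity law holds after integration over the accuracy. At a fixed accuracy it is false: for each value of the affinity in $(0,1)$, the ratio of sample complexities can be arbitrarily large or arbitrarily small (Theorem~\ref{thm:counter}).

Each target class is an ellipsoid, and the risk of a single ellipsoid is well studied. In the sequence model the basic results are due to Pinsker \cite{pinsker} and to Donoho, Liu and MacGibbon \cite{dlm}; Allard \cite{allard} expresses Pinsker's risk through the counting function of the semi-axes. For random design, Goldenshluger and Tsybakov \cite{gt} and Dicker \cite{dicker} obtain exact asymptotics, Pathak, Wainwright and Xiao \cite{pwx} give a variational characterisation up to a constant, and Ayme and Loureiro \cite{al} bound the average risk of linear rules. The estimates in Section~\ref{sec-4} belong to this line of work, and we prove them in the explicit form we need. The closest relative of our sum rule is the work of Pathak and Zhivotovskiy \cite{pz}, who bound the Gaussian width of a symmetric convex set by an integral of its minimax risk over noise levels. Our sum is quadratic in the risk and is controlled from both sides.

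The new ingredient is Section~\ref{sec-3}. The gain is the trace of the graded ellipsoid, and this trace is an exact integral of the Legendre transform of Pinsker's risk curve. As a result, the ratio of two such curves must pass through the square root of the ratio of the traces.

\section{Background: Graded Target Classes and Pinsker's Function}
\label{sec-2}

This section sets up the model of \cite{shaska}, rewrites its target classes as ellipsoids, and collects the classical facts used later.

\subsection{The Target Classes}

Let $\alpha,\tau\in\R^d$ be strictly positive probability vectors and let $\sigma>0$. We observe $m\ge0$ independent copies of $(X,y)$, where
\[
X\sim N(0,\operatorname{diag}\tau),\qquad y=\langle w,X\rangle+\xi,\qquad \xi\sim N(0,\sigma^2)\text{ independent of }X .
\]
As in \cite[Thm.~4.1]{shaska}, the design has total variance $1$ and the reference target $w^*$, with $(w_j^*)^2=\alpha_j$, has norm $1$. Other normalisations amount to a change of units.

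\begin{defn}[Risks and Sample Complexities]
For $g\in\R^d_{>0}$ let $\mathcal F(g)=\{w:\sum_jw_j^2g_j^{-2}\le\sum_j\alpha_jg_j^{-2}\}$, and set
\[
R_m(g)=\inf_{\hat f}\sup_{w\in\mathcal F(g)}\E\|\hat f-\langle w,\cdot\rangle\|^2_{L^2(P_X)},
\qquad
M_g(\varepsilon)=\min\{m\ge0:R_m(g)\le\varepsilon\}.
\]
The infimum is over all estimators. The uniform class is $\mathcal F(\one)$.
\end{defn}

\begin{defn}[Width]
A family of vectors in $\R^d$ has \emph{width} $k$ if the coordinates can be partitioned into levels of size at least $k$, on each of which every vector of the family is constant.
\end{defn}

Every family has width $1$, so a statement made for all widths imposes no restriction.

Put $z_j=X_j/\sqrt{\tau_j}$ and $\theta_j=\sqrt{\tau_j}\,w_j$. Then $z\sim N(0,I_d)$, $y=\langle\theta,z\rangle+\xi$, and $\mathcal F(g)$ becomes the ellipsoid
\[
E_c=\Bigl\{\theta:\sum_j\theta_j^2/c_j\le1\Bigr\},
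\qquad c_j=c_j(g)=\tau_jg_j^2\sum_i\alpha_ig_i^{-2}.
\]
The $c_j$ are the caps of \cite{shaska}. Writing $\tr c=\sum_jc_j$, we have
\begin{equation}
\label{eq:caps}
\tr c(g)=\Lambda(g),\quad \sum_j\frac{\alpha_j\tau_j}{c_j(g)}=1,\quad c(\one)=\tau,\quad c_j(g^\star)=\BC(\alpha,\tau)\sqrt{\alpha_j\tau_j}.
\end{equation}
Projection in $L^2(P_X)$ onto the target class does not increase the loss. At squared loss we may therefore take estimators $\hat\theta\in E_c$, with loss $\|\hat\theta-\theta\|^2$. The risk $R_m$ is nonincreasing in $m$, and $R_0=c_{\max}:=\max_jc_j$.

\subsection{Pinsker's Function}

For $c\in\R^d_{>0}$ let $c_{(1)}\ge\dots\ge c_{(d)}$ be its ordered entries, and put $N_c(u)=\#\{j:c_j>u\}$. For $t\ge0$ and $n>0$ define
\begin{equation}
\label{eq:pinsker}
V_c(t)=\sum_j\Bigl(1-\frac t{\sqrt{c_j}}\Bigr)_+^2,
\qquad
P_c(n)=\min_{t\ge0}\Bigl\{t^2+\frac{V_c(t)}n\Bigr\},
\end{equation}
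and set $P_c(0)=c_{\max}$. This is the linear minimax risk of $E_c$ in the sequence model with noise variance $1/n$ \cite{pinsker}. For a ball, $P_{a\one}(n)=ad/(d+na)$.

Write $\lambda_j=(1-t/\sqrt{c_j})_+$, so that $(1-\lambda_j)^2\le t^2/c_j$. The objective in \eqref{eq:pinsker} is $C^1$ and strictly convex. Its minimiser is the unique $t\in(0,\sqrt{c_{\max}})$ with
\begin{equation}
\label{eq:nt}
n=n(t):=-\frac{V_c'(t)}{2t}=\frac1t\sum_j\frac{\lambda_j}{\sqrt{c_j}} .
\end{equation}
On that interval $n(t)$ is continuous, piecewise smooth, and strictly decreasing from $\infty$ to $0$. The next lemma is classical \cite{pinsker,dlm}.

\begin{lem}
\label{lem:pinsker}
Let $c\in\R^d_{>0}$ and $n\ge0$.
\begin{enumerate}
\item[(i)] $P_c(n)=\max\{\sum_j\omega_j/(1+n\omega_j):\omega\ge0,\ \sum_j\omega_j/c_j\le1\}$, and some maximiser has $\omega_i=\omega_j$ whenever $c_i=c_j$.
\item[(ii)] $P_c(n)$ is nonincreasing and $nP_c(n)$ is nondecreasing in $n$. Moreover $P_c$ is nondecreasing in each $c_j$, and $P_{ac}\le aP_c$ for $a\ge1$.
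\item[(iii)] $P_c(n+h)\ge P_c(n)/(1+hP_c(n))$ for $h\ge0$. In particular $P_c$ is continuous.
\item[(iv)] $P_c(n)\ge(1/c_{(j)}+n/j)^{-1}$ for each $j$. If $n>0$ and $u=\max_j\min\{c_{(j)},j/n\}$, then $u/2\le P_c(n)\le2u$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The case $n=0$ is clear. For $n>0$ we have $\omega/(1+n\omega)=\min_\lambda\{(1-\lambda)^2\omega+\lambda^2/n\}$, so each feasible sum is at most $t^2+V_c(t)/n$. For $t$ as in \eqref{eq:nt}, take $\omega_j=\lambda_j\sqrt{c_j}/(nt)$. Then $\sum_j\omega_j/c_j=1$, the minimising weight $n\omega_j/(1+n\omega_j)$ equals $\lambda_j$, and $(1-\lambda_j)^2\omega_j=t^2\omega_j/c_j$. Hence equality holds.

(ii) Each claim is immediate from (i).

(iii) For a maximiser at $n$, put $p_j=\omega_j/(1+n\omega_j)\le P_c(n)$. Then $P_c(n+h)\ge\sum_jp_j/(1+hp_j)\ge P_c(n)/(1+hP_c(n))$.

(iv) For the lower bounds put weight $c_{(j)}/j$ on each of the $j$ largest coordinates in (i). The definition of $u$ forces $N_c(u)/n\le u$. Taking $t=\sqrt u$ in \eqref{eq:pinsker} gives $P_c(n)\le u+N_c(u)/n\le2u$.
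\end{proof}

\section{The Gain as a Trace}
\label{sec-3}

By \eqref{eq:caps}, the gain is the trace of the graded ellipsoid. A single value of $P_c$ does not determine the trace, but the whole curve does. This section proves two forms of that statement. Both start from
\begin{equation}
\label{eq:area}
\int_0^\infty tV_c(t)\,dt=\sum_jc_j\int_0^1u(1-u)^2\,du=\frac{\tr c}{12}.
\end{equation}

\begin{prop}
\label{prop:crossing}
For any two positive vectors $c,c'$ there is $n_*\in(0,\infty)$ such that
\[
\frac{P_c(n_*)}{P_{c'}(n_*)}=\sqrt{\frac{\tr c}{\tr c'}} .
\]
\end{prop}

\begin{proof}
We first invert \eqref{eq:pinsker}: for $t>0$,
\begin{equation}
\label{eq:legendre}
V_c(t)=\sup_{n>0}\,n\bigl(P_c(n)-t^2\bigr).
\end{equation}
The inequality $\ge$ is the definition of $P_c$. If $t<\sqrt{c_{\max}}$, equality holds at $n=n(t)$. Otherwise $V_c(t)=0$, and we let $n\to0$.

Put $\rho=\sqrt{\tr c/\tr c'}$ and suppose that $P_c-\rho P_{c'}$ has no zero on $(0,\infty)$. By continuity it has constant sign. Exchanging $c$ and $c'$ if necessary, we may assume $P_c>\rho P_{c'}$. Then \eqref{eq:legendre} gives
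\[
V_c(t)\ge\rho\,V_{c'}(t/\sqrt\rho)\qquad(t>0).
\]
By \eqref{eq:area}, the integrals of the two sides against $t\,dt$ are $\tr c/12$ and $\rho^2\tr c'/12$, which are equal. The two continuous functions therefore coincide. Substituting in \eqref{eq:pinsker} gives $P_c=\rho P_{c'}$, a contradiction.
\end{proof}

\begin{prop}
\label{prop:trace}
For every positive vector $c$,
\[
3\int_0^\infty\bigl(nP_c'(n)\bigr)^2dn=\tr c,
\qquad
\tr c\ \le\ \int_0^\infty P_c(n)^2\,dn\ \le\ \frac43\tr c .
\]
Neither constant in the inequalities can be improved.
\end{prop}

\begin{proof}
Write $V=V_c$, and let $t\in(0,t_1)$, $t_1=\sqrt{c_{\max}}$, correspond to $n$ under \eqref{eq:nt}. Then $P_c=t^2+V/n$, and $P_c'(n)=-V/n^2$ because $t$ is stationary. Below, primes on $V$ and $n$ denote derivatives in $t$. Integration by parts and $V'=-2tn$ give
\begin{align*}
I_1&:=\int_0^\infty t^4\,dn=\int_0^{t_1}4t^3n\,dt=-\int_0^{t_1}2t^2V'\,dt=\int_0^{t_1}4tV\,dt,\\
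I_2&:=\int_0^\infty\frac{V^2}{n^2}\,dn=\int_0^{t_1}V^2\Bigl(\frac1n\Bigr)'dt=-\int_0^{t_1}\frac{2VV'}n\,dt=\int_0^{t_1}4tV\,dt .
\end{align*}
The boundary terms vanish, since $n\asymp1/t$ near $0$, while $n\asymp t_1-t$ and $V\asymp(t_1-t)^2$ near $t_1$. By \eqref{eq:area}, $I_1=I_2=\tr c/3$. This proves the identity.

Now $\int P_c^2\,dn=I_1+I_2+2I_3$, where $I_3=\int_0^\infty t^2(V/n)\,dn\le\sqrt{I_1I_2}=\tr c/3$. This is the upper bound. Away from finitely many $t$ we have $-n'/n=1/t+V''/|V'|$, and by Cauchy--Schwarz
\[
(V')^2=4\Bigl(\sum_j\frac{\lambda_j}{\sqrt{c_j}}\Bigr)^2\le4V\sum_{j:\lambda_j>0}\frac1{c_j}=2VV'' .
\]
Hence
\[
I_3=\int_0^{t_1}t^2V\Bigl(\frac1t+\frac{V''}{|V'|}\Bigr)dt\ge\int_0^{t_1}\Bigl(tV-\frac{t^2V'}2\Bigr)dt=2\int_0^{t_1}tV\,dt=\frac{\tr c}6,
\]
which is the lower bound.

A ball attains the lower bound. For the upper bound take $c_j=1/j$, so that $\tr c=\log d+O(1)$. Comparison with an integral gives $V(t)\ge1/(6t^2)-1$ for $t\ge d^{-1/2}$, and so $V(t)\ge d/6-1$ for smaller $t$. It follows that $P_c(n)\ge\sqrt{2/(3n)}-1/n$ for $2\le n\le d^2/24$. Thus $\int P_c^2\,dn\ge\frac43\log d-O(1)$.
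\end{proof}

\section{The Minimax Envelope at Every Sample Size}
\label{sec-4}

To use Section~\ref{sec-3} we must compare the regression risk with $P_c$, with constants that do not depend on the number of levels. We fix an ellipsoid $E_c$, write $R_m$ and $M(\varepsilon)$ for its risk and sample complexity, and put $n=m/\sigma^2$ from now on. Set
\[
\gamma_k=\bigl(\sqrt{1+2/k}+\sqrt{2/k}\,\bigr)^2 .
\]
This sequence decreases from $\gamma_1<10$ to $1$, and $\gamma_k=1+O(k^{-1/2})$.

\subsection{Squared Loss}

We use the van Trees inequality \cite{gl}. In our model the Fisher information of the sample is $nI_d$, and the inequality states that under a compactly supported $C^1$ prior density $\pi$, every estimator satisfies $\E(\hat\theta_j-\theta_j)^2\ge(n+\E(\partial_j\log\pi)^2)^{-1}$.

\begin{lem}
\label{lem:lower}
Let $B_1,B_2,\dots$ be disjoint sets of at least $k$ coordinates each, and let $\omega_i\ge0$. Suppose $E_c$ contains every $\theta$ supported on $\bigcup_iB_i$ with $\|\theta_{B_i}\|^2\le|B_i|\omega_i$ for all $i$. Then
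\[
R_m\ge\sum_i\frac{|B_i|\,\omega_i}{\gamma_k+n\omega_i}.
\]
\end{lem}

\begin{proof}
On the unit ball of $\R^q$ take the density $\pi(u)\propto(1-\|u\|^2)^p$ with $p=1+\sqrt{(q+2)/2}$. Then $U=\|u\|^2$ has the $\mathrm{Beta}(q/2,p+1)$ law, so
\[
\E\|\nabla\log\pi\|^2=4p^2\,\E\frac U{(1-U)^2}=\frac{qp(q+2p)}{p-1}=q^2\gamma_q .
\]
After scaling the ball to squared radius $q\omega$, the prior information in each coordinate is $\gamma_q/\omega$. Take the product of these priors over the blocks with $\omega_i>0$, set the other coordinates to zero, and sum the van Trees inequality.
\end{proof}

The upper bound alternates a residual correction with shrinkage, as in iterative denoising algorithms \cite{dmm}. Each step uses one fresh observation.

\begin{lem}
\label{lem:upper}
Define $n_0=0$, $h_i=(\sigma^2+2P_c(n_i))^{-1}$ and $n_{i+1}=n_i+h_i$. Then $R_m\le P_c(n_m)$ for every $m\ge0$.
\end{lem}

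\begin{proof}
We construct $\hat\theta^{(m)}$ from the first $m$ observations so that $\E\|\hat\theta^{(m)}-\theta\|^2\le P_c(n_m)$ on $E_c$. Start with $\hat\theta^{(0)}=0$. Suppose the construction is done for all $i<m$. With $(z,y)$ the $(i+1)$-st observation, put
\[
u^{(i)}=\hat\theta^{(i)}+\bigl(y-\langle\hat\theta^{(i)},z\rangle\bigr)z .
\]
Let $\Delta=\theta-\hat\theta^{(i)}$. Given the first $i$ observations, $u^{(i)}$ has mean $\theta$, and its $j$-th coordinate has variance $\sigma^2+\|\Delta\|^2+\Delta_j^2$. So the $u^{(i)}-\theta$ are martingale differences with $\E(u_j^{(i)}-\theta_j)^2\le1/h_i$. The average $\bar u=n_m^{-1}\sum_{i<m}h_iu^{(i)}$ is therefore unbiased, and each coordinate has variance at most $1/n_m$. Let $t$ and $\lambda_j$ be optimal in \eqref{eq:pinsker} at $n_m$, and set $\hat\theta^{(m)}_j=\lambda_j\bar u_j$. The risk is at most
\[
\sum_j(1-\lambda_j)^2\theta_j^2+\frac1{n_m}\sum_j\lambda_j^2\le t^2+\frac{V_c(t)}{n_m}=P_c(n_m).\qedhere
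\]
\end{proof}

\begin{cor}
\label{cor:envelope}
If $c$ has width $k$, then for every $m\ge0$,
\[
\frac{P_c(n)}{\gamma_k}\le\frac{P_c(n/\gamma_k)}{\gamma_k}\le R_m\le\Bigl(1+\min\Bigl\{2,\frac mk\Bigr\}\frac{c_{\max}}{\sigma^2}\Bigr)P_c(n).
\]
\end{cor}

\begin{proof}
For the lower bounds apply Lemma~\ref{lem:lower} to the levels, with the maximiser of Lemma~\ref{lem:pinsker}(i) at $n/\gamma_k$. Since $n_m\ge m/(\sigma^2+2c_{\max})$, Lemmas~\ref{lem:upper} and~\ref{lem:pinsker}(ii) give $R_m\le(1+2c_{\max}/\sigma^2)P_c(n)$. Finally $c_{(k)}=c_{\max}$, so Lemma~\ref{lem:pinsker}(iv) gives $R_m\le c_{\max}\le(1+nc_{\max}/k)P_c(n)$.
\end{proof}

The following coarser estimate is uniform in the noise level. Its upper half uses truncated least squares, as does \cite[Lem.~3]{shaska}.

\begin{lem}
\label{lem:counting}
Let $\varepsilon>0$ and $v=\sigma^2/\varepsilon$. Then
\[
\tfrac15(1+v)N_c(2\varepsilon)\le\tfrac12\max\{1,v\log2\}N_c(2\varepsilon)\le M(\varepsilon)\le4(1+v)N_c(\varepsilon/2).
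\]
\end{lem}

\begin{proof}
The first inequality holds because $2(1+1/\log2)<5$. For the second, assume $N=N_c(2\varepsilon)\ge1$. Then $E_c$ contains an $N$-dimensional coordinate ball of squared radius $2\varepsilon$, on which we place two priors.

First take $\theta$ uniform on its boundary sphere. Given the $m\times N$ design matrix, reversing the component of $\theta$ in its kernel preserves both prior and likelihood. That component has posterior mean zero, so $R_m\ge2\varepsilon(1-m/N)$. Hence $M(\varepsilon)\ge N/2$.

Next take independent uniform signs $\theta_j=\pm a$, with $a^2=2\varepsilon/N$. Given the design and the other coordinates of $\theta$, the sign $\zeta$ of $\theta_j$ is observed through $Y=\sqrt s\,\zeta+Z$, where $Z\sim N(0,1)$ and $s=a^2\sum_{i\le m}z_{ij}^2/\sigma^2$. The density of $Y$ relative to $N(0,1)$ is $e^{-s/2}\cosh(\sqrt s\,Y)$. By Jensen's inequality, the Bayes risk for $\zeta$ is
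\[
\E\cosh^{-2}(\sqrt s\,Y)=e^{-s/2}\,\E\frac1{\cosh(\sqrt s\,Z)}\ge e^{-s}.
\]
Averaging over the design, using Jensen again, and summing over $j$ gives $R_m\ge2\varepsilon\exp(-2m/(Nv))$. Hence $M(\varepsilon)\ge\frac12Nv\log2$.

For the last inequality let $N=N_c(\varepsilon/2)$. If $N=0$, then $M(\varepsilon)=0$. Otherwise use least squares on the $N$ coordinates with $c_j>\varepsilon/2$. The omitted coordinates carry energy at most $\varepsilon/2$ and act as independent Gaussian noise. The inverse Wishart mean gives, for $m\ge N+2$,
\[
R_m\le\frac\varepsilon2+\Bigl(\sigma^2+\frac\varepsilon2\Bigr)\frac N{m-N-1}.
\]
This is at most $\varepsilon$ for $m=\lceil2N(1+v)+1\rceil\le4N(1+v)$.
\end{proof}

\subsection{Lipschitz Losses}

Let $\ell(u,y)=\varrho(u-y)$, where $\varrho$ is convex, even, Lipschitz and nonconstant. We call $\ell$ a \emph{convex symmetric Lipschitz loss}. Examples are the absolute, Huber and $\log\cosh$ losses. A superscript $\ell$ marks quantities defined by the minimax excess $\ell$-risk over all estimators, as in \cite[Conj.~2]{shaska}.

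\begin{lem}
\label{lem:lipschitz}
There are $\kappa,C>0$, depending only on $\ell$ and $\sigma$, such that for every $c$ and $m$,
\[
(1+C\sqrt{c_{\max}})^{-2}\,\kappa R_m\le R_m^\ell\le(1+C\sqrt{c_{\max}})\,\kappa R_m .
\]
For $\varrho=\log\cosh$, the numbers $\kappa$, $1/\kappa$ and $C$ are bounded uniformly in $\sigma\le1$.
\end{lem}

\begin{proof}
Put $\psi(t)=\E\varrho(t-\xi)-\E\varrho(\xi)$. The excess risk of a predictor $f$ at the target $\theta$ is $J_f(\theta)=\E\psi(f(z)-\langle\theta,z\rangle)$. The function $\psi$ is even and $\psi(0)=0$. Its second derivative is the convolution of a Gaussian density with the finite nonzero positive measure $\varrho''$, so it is positive, bounded and Lipschitz. In particular $\psi(t)$ is at least a positive multiple of $\min\{t^2,|t|\}$. With $\kappa=\psi''(0)/2$, there is thus a constant $C_1$ such that
\[
\psi(t)\le\kappa t^2+C_1|t|^3,\qquad(\psi''(t)-2\kappa)^2\le C_1\psi(t).
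\]
For $\log\cosh$ we have $\psi''(t)=\E\cosh^{-2}(t-\xi)$. Its supremum, its Lipschitz constant and its positive minimum on $[-1,1]$ are controlled uniformly in $\sigma\le1$, and hence so are $\kappa$ and $C_1$.

Let $\hat\theta,\theta\in E_c$ and $D=\|\hat\theta-\theta\|\le2\sqrt{c_{\max}}$. The predictor $\langle\hat\theta,\cdot\rangle$ has excess risk at most $\kappa D^2+2C_1D^3$. This proves the upper bound.

For the lower bound let $f$ be any predictor. We may assume it is integrable, as otherwise $J_f\equiv\infty$. Then $J_f$ is $C^2$ and strictly convex. Let $\hat\theta$ be its minimiser on $E_c$, which depends only on $f$. Fix $\theta\in E_c$ and put $J=J_f(\theta)$. On the segment $[\hat\theta,\theta]$ we have $J_f\le J$. By Cauchy--Schwarz and $\E\langle e,z\rangle^4=3$ for unit vectors $e$, the Hessian of $J_f$ on this segment is at least $(2\kappa-\sqrt{3C_1J})I_d$. Both $J_f(\hat\theta)$ and the derivative of $J_f$ at $\hat\theta$ towards $\theta$ are nonnegative. Taylor's formula therefore gives
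\[
\kappa D^2\le J+\tfrac12\sqrt{3C_1J}\,D^2\le J+\sqrt{3C_1c_{\max}J}\,D .
\]
Hence $\sqrt\kappa\,D\le(1+\sqrt{3C_1c_{\max}/\kappa})\sqrt J$. Apply this to $f=\hat f$, square, and take expectations.
\end{proof}

\section{Separation for Arbitrary Profiles}
\label{sec-5}

We now combine the last two sections. Proposition~\ref{prop:crossing} yields the separation at individual sample sizes, and Proposition~\ref{prop:trace} yields the sum rule.

\subsection{The Risk Ratio}

\begin{thm}
\label{thm:separation}
Let $d$, $\alpha$, $\tau$, $g$ and $\sigma$ be arbitrary, and let $(\tau,g)$ have width $k\ge1$. Put $\bar c=\max_j\max\{c_j(g),\tau_j\}$, so that $\bar c\le\max\{1,\Lambda(g)\}/k$, and
\[
K_m=\gamma_k\Bigl(1+\min\Bigl\{2,\frac mk\Bigr\}\frac{\bar c}{\sigma^2}\Bigr)\ \le\ K=\gamma_k\Bigl(1+\frac{2\bar c}{\sigma^2}\Bigr).
\]
\begin{enumerate}
\item[(i)] For every $m\ge0$,
\[
K_m^{-1}\,\frac{P_{c(g)}(m/\sigma^2)}{P_\tau(m/\sigma^2)}\le\Gamma_m(g)\le K_m\,\frac{P_{c(g)}(m/\sigma^2)}{P_\tau(m/\sigma^2)} .
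\]
\item[(ii)] There is an integer $m_*\ge1$ such that, for every $T\ge1$ and every integer $m\in[m_*/T,Tm_*]$,
\[
\frac{\sqrt{\Lambda(g)}}{TK^2}\le\Gamma_m(g)\le TK^2\sqrt{\Lambda(g)} .
\]
In particular, for $g=g^\star$ the ratio $\Gamma_{m_*}(g^\star)$ is within a factor $K^2$ of $\BC(\alpha,\tau)$.
\item[(iii)] For a convex symmetric Lipschitz loss, (i) and (ii) hold for $\Gamma_m^\ell(g)$ up to an additional factor $(1+C\sqrt{\bar c})^3$, where $C$ depends only on $\ell$ and $\sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Divide the bounds of Corollary~\ref{cor:envelope} for $c(g)$ and for $c(\one)=\tau$.

(ii) Let $F=P_{c(g)}/P_\tau$. By Proposition~\ref{prop:crossing} and \eqref{eq:caps}, there is $n_*>0$ with $F(n_*)=\sqrt{\Lambda(g)}$. Take $m_*=\lceil\sigma^2n_*\rceil$. By Lemma~\ref{lem:pinsker}(iii), passing from $n_*$ to $m_*/\sigma^2$ decreases each of $P_{c(g)}$ and $P_\tau$ by a factor at most $1+\bar c/\sigma^2\le K$. So $F$ changes by a factor at most $K$. By Lemma~\ref{lem:pinsker}(ii), multiplying the argument by a number in $[1,T]$ multiplies each of the two functions by a number in $[1/T,1]$. So $F(m/\sigma^2)$ is within a factor $T$ of $F(m_*/\sigma^2)$. Now apply (i).

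(iii) Apply Lemma~\ref{lem:lipschitz} to both classes. The factor $\kappa$ cancels.
\end{proof}

The \emph{geometric setting} of \cite[Thm.~4.1]{shaska} has $L$ levels of size $k=d/L$. On level $l\in\{0,\dots,L-1\}$ one has $\alpha_j=a_l/k$ and $\tau_j=s_l/k$, where $a_l\propto\nu^{L-1-l}$ and $s_l\propto\mu^l$ are probability vectors and $0<\mu<\nu<1$. The window is $W=\{m:4\le m\le k^2\sigma^2/(2s_0)\}$.

\begin{cor}
\label{cor:geometric}
In the geometric setting let $g$ be constant on levels, with $1\le g_{l+1}/g_l\le(\nu\mu)^{-1/4}$, and put $x=m/(k\sigma)^2$. Suppose that $m\in W$, or that $k\sigma^2\ge1$ and $m\ge1$. Then, with constants depending only on $\mu$ and $\nu$,
\[
\Gamma_m(g)\asymp\frac{\min\{L,\log(1+\Lambda(g)x)\}}{\min\{L,\log(1+x)\}} .
\]
On $W$ the right side is of order $\Lambda(g)$.
\end{cor}

\begin{proof}
Let $p_l\propto s_lg_l^2$ be a probability vector and put $r=\sqrt{\mu/\nu}$. On level $l$ we have $c_j(g)=\Lambda(g)p_l/k$. Since $\mu\le p_{l+1}/p_l\le r$, we have $(1-r)\mu^l\le p_l\le r^l$. Also $\Lambda(g)p_0=s_0\sum_la_l(g_0/g_l)^2\le s_0$. Thus $\bar c=s_0/k$ and $\Lambda(g)\le1/(1-r)$, and under either hypothesis
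\[
K_m\le10\bigl(1+\min\{2/(k\sigma^2),\,s_0x\}\bigr)\le30 .
\]
By Lemma~\ref{lem:pinsker}(iv), $P_{c(g)}(n)$ is within a factor $2$ of $H(\Lambda(g)x)/(kx)$, where $H(u)=\max_{l<L}\min\{up_l,l+1\}$.

We claim that $H(u)\asymp\min\{L,\log(1+u)\}$. For $u\le1$ this follows from $(1-r)u\le H(u)\le u$. For $u>1$, the bound $p_l\le r^l$ gives $H(u)\le\min\{L,1+\log u/\log(1/r)\}$. For the reverse inequality take $l=\min\{L-1,\lfloor\log u/(2\log(1/\mu))\rfloor\}$, for which $up_l\ge(1-r)\sqrt u$. The claim applies also to $g=\one$, and Theorem~\ref{thm:separation}(i) gives the formula. On $W$ we have $x\le1/(2(1-\mu))$, so the numerator and denominator are of order $\Lambda(g)x$ and $x$.
\end{proof}

\begin{rem}
The last sentence of the corollary is \cite[Thm.~4.1]{shaska}. For $k\sigma^2\ge1$ the formula also covers the intermediate band left open in \cite[Lem.~4(v)]{shaska}. Since $\Lambda(g^\star)\asymp\nu^L$, it gives $\Gamma_m(g^\star)=O(\nu^{\delta L})$ whenever $x\le\nu^{-(1-\delta)L}$ and $0<\delta<1$. An exponential separation thus persists on a window exponentially longer than $W$.
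\end{rem}

\subsection{The Sum Rule}

Put $\phi(\varepsilon)=\varepsilon^2/(\sigma^2+3\varepsilon)$, an increasing function. Since $M_g(\varepsilon)$ is the number of $m\ge0$ with $R_m(g)>\varepsilon$,
\begin{equation}
\label{eq:A}
\mathcal A(g):=\sum_{m\ge0}\phi\bigl(R_m(g)\bigr)=\int_0^\infty M_g(\varepsilon)\,\phi'(\varepsilon)\,d\varepsilon .
\end{equation}
So $\mathcal A(g)$ is the sample complexity integrated against a weight that depends only on $\sigma$.

\begin{thm}
\label{thm:sum}
For all $d$, $\alpha$, $\tau$, $g$ and $\sigma$,
\[
\tfrac1{14}\Lambda(g)\le\mathcal A(g)\le\tfrac43\Lambda(g),
\]
and $4/3$ is the best constant. If $c=c(g)$ has width $k$, the lower bound also holds with $\gamma_k(1+3c_{\max}/\sigma^2)$ in place of $14$. In particular:
\begin{enumerate}
\item[(i)] $\mathcal A(g)/\mathcal A(\one)$ is within a factor $19$ of $\Lambda(g)$, and $\mathcal A(g^\star)/\mathcal A(\one)$ is within a factor $19$ of $\BC(\alpha,\tau)^2$;
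\item[(ii)] if $\Lambda(g)\le1/25$, then at every noise level there is $m\ge0$ with $\Gamma_m(g)\le5\sqrt{\Lambda(g)}$.
\end{enumerate}
\end{thm}

\begin{proof}
In the notation of Lemma~\ref{lem:upper}, let $p=P_c(n_m)$. Lemma~\ref{lem:pinsker}(iii) gives
\[
\int_{n_m}^{n_{m+1}}P_c^2\ge\int_0^{h_m}\frac{p^2\,du}{(1+up)^2}=\frac{p^2}{1/h_m+p}=\phi(p)\ge\phi(R_m).
\]
On the other hand $\phi(R_m)\ge R_m^2/(\sigma^2+3c_{\max})$ and $R_m\ge P_c(m/(\gamma_k\sigma^2))/\gamma_k$. Summing both estimates over $m$, and comparing the second sum with an integral, we obtain
\begin{equation}
\label{eq:sandwich}
\frac1{\gamma_k(1+3c_{\max}/\sigma^2)}\int_0^\infty P_c^2\ \le\ \mathcal A(g)\ \le\ \int_0^\infty P_c^2 .
\end{equation}
Proposition~\ref{prop:trace} now gives the upper bound and the lower bound in terms of the width.

The quotient $\int P_c^2/\tr c$ is unchanged if $c$ is rescaled or if each entry is repeated $k$ times. Repeat the entries of any vector $k$ times, normalise the result to a profile $\tau$, and take $g=\one$. As $k\to\infty$, the prefactor in \eqref{eq:sandwich} tends to $1$. Sharpness of $4/3$ thus follows from Proposition~\ref{prop:trace}.

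For the absolute lower bound write $v=\sigma^2/\varepsilon$, so that $\phi'(\varepsilon)=(2v+3)/(v+3)^2$. This expression decreases in $v$, and its product with $v$ increases. Hence $\max\{1,v\log2\}\phi'(\varepsilon)$ is smallest at $v=1/\log2$, where it equals $0.298\ldots>2/7$. By \eqref{eq:A} and Lemma~\ref{lem:counting},
\[
\mathcal A(g)\ge\frac17\int_0^\infty N_c(2\varepsilon)\,d\varepsilon=\frac{\tr c}{14}.
\]

Part (i) follows since $\Lambda(\one)=1$ and $56/3<19$. For (ii) let $\rho=5\sqrt{\Lambda(g)}\le1$, and note that $\phi(\rho\varepsilon)\ge\rho^2\phi(\varepsilon)$. If $\Gamma_m(g)>\rho$ for all $m$, then $\mathcal A(g)\ge25\Lambda(g)\mathcal A(\one)$, contrary to (i).
\end{proof}

\section{Grade Selection}
\label{sec-6}

By Theorem~\ref{thm:sum}, the fourth-root grades minimise $\mathcal A$ up to an absolute constant. At a prescribed sample size other grades may do better. This section finds the best ones, and then shows that even they cannot improve the general separation of Theorem~\ref{thm:separation}(ii). Put
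\[
b_j=\alpha_j\tau_j,\qquad Q(n)=\sum_j\frac{b_j}{1+nb_j}.
\]
This is the risk of the Wiener filter at the reference target in the sequence model. The proof below reverses the hardest-rectangle argument of \cite{dlm}: it fixes the rectangle and chooses the ellipsoid.

\begin{prop}
\label{prop:best}
Let $(\alpha,\tau)$ have width $k$. Put $h=2/(k\sigma^2)$ and
\[
\chi_k=\max\bigl\{1/10,\ (1-2/\sqrt k)/\gamma_{\lfloor\sqrt k\rfloor}\bigr\}.
\]
Then for every $m\ge0$,
\[
\chi_k\,Q(n)\le\inf_{g\in\R^d_{>0}}R_m(g)\le\bigl(\sqrt{1+h}+\sqrt h\bigr)^2Q(n).
\]
Both factors tend to $1$ as $k\to\infty$ with $\sigma$ fixed. The upper bound is achieved by
\begin{equation}
\label{eq:best}
g_j^{-2}=\tau_j\Bigl(\frac{1-\delta}{t^2(1+nb_j)^2}+\frac\delta S\Bigr),
\end{equation}
where $t^2=\sum_jb_j/(1+nb_j)^2$, $S=\sum_jb_j$ and $\delta=\sqrt h/(\sqrt h+\sqrt{1+h})$.
\end{prop}

\begin{proof}
Let $g$ be arbitrary and $c=c(g)$, so that $\sum_jb_j/c_j=1$ by \eqref{eq:caps}. Lemma~\ref{lem:lower} with singleton blocks and $\omega_j=b_j$ gives $R_m(g)\ge Q(n)/10$.

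Next let $q=\lfloor\sqrt k\rfloor$. Order each level so that $1/c_j$ is nondecreasing, and cut it into consecutive blocks of size $q$. Discard the last complete block and any coordinates after it. Each retained block $B$ is followed by a complete block $B'$ in the same level, so $q\max_{j\in B}b_j/c_j\le\sum_{j\in B'}b_j/c_j$. Summing over $B$ shows that Lemma~\ref{lem:lower} applies to the retained blocks, with $\omega$ the common value of $b_j$ on each. At most a fraction $2/\sqrt k$ of each level was discarded. This proves the lower bound.

For the grades \eqref{eq:best} we have $\sum_j\alpha_jg_j^{-2}=1$, so $c_j=\tau_jg_j^2$. Hence $c_{\max}\le S/\delta\le1/(k\delta)$ and $c\le c^\circ/(1-\delta)$, where $c_j^\circ=t^2(1+nb_j)^2$. Evaluating \eqref{eq:pinsker} at $t$ gives
\[
P_{c^\circ}(n)\le t^2+\sum_j\frac{nb_j^2}{(1+nb_j)^2}=Q(n).
\]
By Corollary~\ref{cor:envelope} and Lemma~\ref{lem:pinsker}(ii), $R_m(g)\le(1+h/\delta)(1-\delta)^{-1}Q(n)$, which is the stated bound.
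\end{proof}

\begin{thm}
\label{thm:sharp}
Fix $\sigma>0$ and $\beta\in(0,1)$. There is a sequence of three-level profiles, of widths tending to infinity, along which
\[
\BC(\alpha,\tau)\to\beta
\qquad\text{and}\qquad
\inf_{m\ge0}\ \inf_{g\in\R^d_{>0}}\Gamma_m(g)\to\beta .
\]
\end{thm}

\begin{proof}
For a large integer $D$ take levels of sizes $d_1=\lfloor\beta D\rfloor$, $D-d_1$ and $k=\lceil\sqrt D\rceil$, so that $d=D+k$. Put $\tau_j=\tau_0:=(D-1)/D^2$ on the first two levels. Put $\alpha_j=1/D$ on the first level and $\alpha_j=1/D^2$ on the second. Spread the remaining mass of each profile evenly over the third. The first level contributes $\beta+o(1)$ to the affinity, and each of the others at most $D^{-1/2}$.

The first level alone gives $Q(n)\ge d_1\tau_0/(D+n\tau_0)$. Since $\tau\le\tau_0\one$, we have $P_\tau(n)\le d\tau_0/(D+n\tau_0)$. By Proposition~\ref{prop:best} and Corollary~\ref{cor:envelope}, for all $m$ and $g$,
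\[
\Gamma_m(g)\ge\frac{\chi_k}{1+2\tau_0/\sigma^2}\cdot\frac{d_1}d\longrightarrow\beta .
\]
The matching upper bound is Theorem~\ref{thm:separation}(ii) at $g^\star$, where $K\to1$.
\end{proof}

\begin{rem}
Since $\beta$ may be arbitrarily small, no bound $\Gamma_m=O(\BC^p)$ with $p>1$ holds for general profiles, however $m$ and $g$ are chosen. The exponent $2$ in \cite[Thm.~4.1]{shaska} arises because, in the geometric setting, the first level carries a fixed fraction of the trace of both ellipsoids.
\end{rem}

\section{The Separation Conjecture}
\label{sec-7}

Conjecture~2 of \cite{shaska} asserts that, for Lipschitz losses, $M^\ell_{g^\star}(\varepsilon)/M^\ell_\one(\varepsilon)$ lies between two universal multiples of $\BC(\alpha,\tau)^2$ at all accuracies $\varepsilon$ for which both norm constraints are active. Theorem~\ref{thm:sum}(i) proves an integrated form at squared loss. We now show that both inequalities fail at a fixed accuracy.

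\subsection{Counterexamples}

\begin{thm}
\label{thm:counter}
Let $\beta,\eta\in(0,1)$ and let $p,p'$ be positive integers. There is $t\in(0,1)$ such that, in every sufficiently large dimension, some four-level profiles satisfy $\BC(\alpha,\tau)=\beta$ and $R_0(g^\star)=R_0(\one)=t$, and have the following property. For every $\sigma>0$, and for $\ell$ the squared loss or any convex symmetric Lipschitz loss,
\[
\frac1{20A^2}\cdot\frac{p'}p\ \le\ \frac{M^\ell_{g^\star}(\varepsilon)}{M^\ell_\one(\varepsilon)}\ \le\ 20A^2\cdot\frac{p'}p
\qquad\text{whenever}\quad 2A\eta t\le\varepsilon<\frac t{2A}.
\]
Here $A\ge1$ depends only on $\ell$ and $\sigma$, and $A=1$ at squared loss. On this interval both sample complexities are bounded independently of $d$.
\end{thm}

\begin{proof}
On a first level of $p$ coordinates put $(\tau_j,\alpha_j)=(t,\eta^2t/\beta^2)$. On a second level of $p'$ coordinates put $(\tau_j,\alpha_j)=(\eta t,t/(\eta\beta^2))$. As $t\to0$, the unassigned masses of $\alpha$ and $\tau$ are $a=1-O(t)$ and $s=1-O(t)$, and the affinity still required is $\beta'=\beta-O(t)$. Fix $t$ so small that $a,s>0$ and $0<\beta'<\sqrt{as}$.

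Give the third and fourth levels $\alpha$-masses $au$ and $a(1-u)$, and $\tau$-masses $s(1-u)$ and $su$, spread evenly within each level. Their contribution to the affinity is $2\sqrt{as\,u(1-u)}$, whatever their sizes. Choose $u\in(0,1/2)$ to make this $\beta'$. Then take both levels so large that $\tau_j\le\eta t$ and $\beta\sqrt{\alpha_j\tau_j}\le\eta t$ on them.

By \eqref{eq:caps}, $c_j(g^\star)$ equals $\eta t$ on the first level and $t$ on the second. So $N_\tau=p$ and $N_{c(g^\star)}=p'$ throughout $[\eta t,t)$. For $2\eta t\le\varepsilon<t/2$, Lemma~\ref{lem:counting} shows that
\[
\frac{M_\one(\varepsilon)}{p\,(1+\sigma^2/\varepsilon)}\quad\text{and}\quad\frac{M_{g^\star}(\varepsilon)}{p'(1+\sigma^2/\varepsilon)}
\]
both lie in $[1/5,4]$. This proves the theorem at squared loss. Since $c_{\max}\le1$ for both classes, Lemma~\ref{lem:lipschitz} provides $A$ with $R_m/A\le R_m^\ell\le AR_m$. Thus $M(A\varepsilon)\le M^\ell(\varepsilon)\le M(\varepsilon/A)$, and the general case follows.
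\end{proof}

\begin{rem}
The quotient $p'/p$ is independent of $\beta$, and for small $\eta$ the interval of accuracies spans arbitrarily many orders of magnitude. It lies in the window of the conjecture. Indeed, for large $d$ both sample sizes are below $d$, where the unconstrained minimax risk is infinite, so both constraints bind.

The window is also described in \cite[Rem.~12]{shaska} by the condition that the risk exceed $\sigma^2d/m$ by a fixed factor. The examples meet this condition too. Fix the profiles with $d$ large, take the $\log\cosh$ loss, and let $\sigma\to0$. Then $A$ stays bounded and $\sigma^2d/m\to0$, while the spherical prior of Lemma~\ref{lem:counting} gives $R_m\ge c_{(d)}(1-m/d)>0$ independently of $\sigma$.
\end{rem}

The conjectured law fails in the geometric setting as well. There the risks separate exponentially in $L$, but the saving in observations is at most linear.

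\begin{cor}
In the geometric setting with $k\sigma^2\ge1$, every $g\in\R^d_{>0}$ satisfies
\[
\frac{M_g(\varepsilon)}{M_\one(\varepsilon)}\ge\frac1{100L}
\qquad\text{for}\quad0<\varepsilon\le\frac{1-\sqrt{\mu/\nu}}{20}\,R_0(g^\star).
\]
\end{cor}

\begin{proof}
By \eqref{eq:caps} and a geometric sum, $R_0(g^\star)\le a_0s_0/(k(1-\sqrt{\mu/\nu}))$. So $\varepsilon\le a_0s_0/(20k)\le\sigma^2/20$. Keeping only the first level in Proposition~\ref{prop:best} gives
\[
R_m(g)\ge\frac1{10}\Bigl(\frac k{a_0s_0}+\frac nk\Bigr)^{-1},
\]
whence $M_g(\varepsilon)\ge k\sigma^2/(20\varepsilon)$. By Lemma~\ref{lem:counting}, $M_\one(\varepsilon)\le4d(1+\sigma^2/\varepsilon)\le5d\sigma^2/\varepsilon$.
\end{proof}

\subsection{Remaining Theoretical Work}

The constants in Theorem~\ref{thm:sum} are absolute, while the factor $K$ in Theorem~\ref{thm:separation} grows as $k\sigma^2\to0$. We have not determined the best constant in Theorem~\ref{thm:sum}(ii) in that low-noise regime. Like the separation theorem of \cite{shaska}, all our results concern a graded embedding with a linear read-out, and they make no assertion about a full transformer.

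\end{document}
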